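# Worst-case coverage of the plug-in simultaneous confidence band for a single-index link function

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simultaneous confidence band for the link function of a single-index model is usually computed as if the estimated coefficient vector were the true one. We ask how low its coverage can be when all that is known about the estimator is a set containing its error. We consider undersmoothed kernel bands with bandwidth $h$ and level $1-\alpha$, smooth sub-Gaussian designs, and noise that is normal or has enough moments. For star-shaped error sets of moderate complexity that cause no first-order bias, the answer is $(1-\alpha)^{\mathcal W_n}+o(1)$, where $\mathcal W_n$ is an averaged Wills functional of the rescaled set. Thus no estimator with error in the set spoils the level if and only if the Gaussian width of the set is $o(h/\sqrt{\log n})$. In fixed dimension, every $\sqrt n$-consistent estimator gives a valid band if and only if $nh^2/\log n\to\infty$. For standard normal predictors, normal noise and estimation errors of order $\sqrt{d/n}$, the worst-case coverage breaks down at dimension $d\asymp h\sqrt{n/\log n}$.

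**MSC subject classifications:** Primary 62G15; secondary 62G08, 60G70.

**Keywords and phrases:** Confidence band, Gaussian width, link function, oracle efficiency, single-index, Wills functional.

## 1. Introduction

Kernel regression quickly loses accuracy as predictors are added, and semiparametric models are the usual remedy. Among the most widely used is the single-index model
$$Y=g(X^\top\theta_0)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\quad E(\varepsilon^2\mid X)=\sigma^2(X),\tag{1.1}$$
with an unknown link $g$ and an unknown unit vector $\theta_0\in\mathbb R^d$, $d\ge2$. Once $\theta_0$ has been estimated, for instance as in [11, 22], a univariate regression remains. The whole curve $g$ can then be examined with a simultaneous confidence band (SCB) of the classical type [4, 10, 12].

Gu and Yang [8] justified this practice. For fixed $d$ and bandwidths with $nh^4\to\infty$ and $nh^5\log n\to0$, they showed that the SCB of an oracle who knows $\theta_0$ keeps its level when *any* $\sqrt n$-consistent estimator is plugged in; see also [13]. Pointwise asymptotic normality was obtained in [7] under $nh^2\to\infty$. Expansions for general estimated regressors are given in [14], and particular high-dimensional link estimators are studied in [18]. These works give sufficient conditions.

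The word "any" promises a good deal. It covers an analyst who tries many directions, all within the margin of error, and keeps the one with the most striking plot. This suggests a question that appears not to have been asked. If only a set containing the error of $\hat\theta$ is known, what is the smallest possible coverage of the SCB, and which feature of the set determines it?

Our setting has a smooth sub-Gaussian design, noise that is normal or has enough moments, and an error set of moderate complexity that causes no first-order bias. For star-shaped sets, Theorem 1 shows that the smallest coverage is
$$(1-\alpha)^{\mathcal W_n}+o(1).$$
The band behaves as if $\mathcal W_n$ independent bands all had to cover. For a convex set, $\mathcal W_n$ is a weighted sum of intrinsic volumes. The formula allows growing dimension and nonconvex sets, such as sets of sparse vectors. It yields a necessary and sufficient condition for oracle efficiency of the band (Theorem 2). In fixed dimension it replaces $nh^4\to\infty$ by the sharp condition $nh^2/\log n\to\infty$, although we need more moments than [8].

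Simultaneity over an analyst's choices is the principle behind post-selection inference [3] and the adjustment for bandwidth snooping in [1]. Intrinsic volumes are familiar in SCB theory through tube formulas for smooth index sets of fixed dimension [19]. Our proof adapts the double sum method [16, 17], for which uniform local tail approximations are given in [6]. To remove the dependence on dimension, we use the Gaussian form of the Wills functional [21] and its contraction property [15].

Section 2 states the results. Section 3 splits the proof into three propositions, and Section 4 describes a corrected band. The Appendix contains all proofs.

## 2. Main results

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. from (1.1), and write $T=X^\top\theta_0$. For a unit vector $\theta$, let $\hat g_\theta$ be the Nadaraya–Watson estimator
$$\hat g_\theta(t)=\frac{\sum_i K\{(X_i^\top\theta-t)/h\}Y_i}{\sum_i K\{(X_i^\top\theta-t)/h\}},$$
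or the local linear estimator with the same kernel and bandwidth. All results hold for both.

Let $f_\theta$ be the density of $X^\top\theta$, and let $\sigma^2_\theta(t)=E\{\sigma^2(X)\mid X^\top\theta=t\}$. Fix a compact interval $I$ of length $|I|>0$ and put
$$\gamma^2(t)=\frac{\|K\|_2^2\,\sigma_{\theta_0}^2(t)}{f_{\theta_0}(t)},\qquad C(K)=\frac{\|K'\|_2^2}{\|K\|_2^2},$$
$$a_n=\{2\log(|I|/h)\}^{1/2},\qquad b_n=a_n+a_n^{-1}\log\frac{\sqrt{C(K)}}{2\pi}.$$
The SCB of [8] is
$$\hat g_{\hat\theta}(t)\pm\gamma(t)(nh)^{-1/2}(b_n+z_\alpha/a_n),\qquad z_\alpha=-\log\{-\tfrac12\log(1-\alpha)\}.\tag{2.1}$$
It covers $g$ on $I$ exactly when $M_n(\hat\theta)\le z_\alpha$, where
$$M_n(\theta)=a_n\Big\{\sup_{t\in I}\frac{\sqrt{nh}\,|\hat g_\theta(t)-g(t)|}{\gamma(t)}-b_n\Big\}.$$
We set $M_n(\theta)=\infty$ if $\hat g_\theta$ is undefined somewhere on $I$.

For $v\perp\theta_0$ with $\|v\|\le1$, let $\theta_v=(1-\|v\|^2)^{1/2}\theta_0+v$. An *error set* $V_n$ is a nonempty, nonrandom compact set of such $v$. The smallest coverage over all measurable $\hat\theta$ with values in $\{\theta_v:v\in V_n\}$ is
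$$\mathcal C_n=P\Big\{\max_{v\in V_n}M_n(\theta_v)\le z_\alpha\Big\}.$$
It is attained by a maximizer of $M_n$. This is the direction giving the smallest $p$-value when the true link is tested.

Throughout, $N$ is a standard normal vector of the appropriate dimension. The Gaussian width and the Wills functional of a bounded set $A$ are
$$w(A)=E\sup_{a\in A}|a^\top N|,\qquad \mathcal W(A)=E\exp\sup_{a\in A}\big(a^\top N-\|a\|^2/2\big).$$
For compact convex $A$, $\mathcal W(A)=\sum_j(2\pi)^{-j/2}\mathsf V_j(A)$, where the $\mathsf V_j$ are the intrinsic volumes [9, 21].

Reweight the conditional law of $X$ given $T=t$ by $\sigma^2(X)/\sigma^2_{\theta_0}(t)$, and let $m(t)$ and $\Sigma(t)$ be its mean and covariance. Define
$$\kappa=\frac{a_n\sqrt{C(K)}}{h},\qquad \mathcal W_n=\frac1{|I|}\int_I\mathcal W\big(\kappa\,\Sigma(t)^{1/2}V_n\big)\,dt.\tag{2.2}$$

The dimension and the law of $(X,Y)$ may depend on $n$. The kernel, the intervals and all constants in the following assumptions do not. Matrices carry the operator norm.

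**(A1)** *The derivatives $g'$ and $g''$ exist and are bounded on $\mathbb R$.*

**(A2)** *There are $c_0>0$ and a bounded open interval $I'\supset I$ such that the following holds for $t\in I'$ and unit vectors $\theta$ with $\|\theta-\theta_0\|\le c_0$. One has $c_0\le f_\theta(t)\le1/c_0$, and $f_\theta(t)$, $\sigma^2_\theta(t)$ and $E(X\mid X^\top\theta=t)$ are Lipschitz in $(\theta,t)$. For every unit vector $u$, $\exp\{c_0(u^\top X)^2\}$ has mean at most 2, both unconditionally and given $X^\top\theta=t$.*

**(A3)** *The functions $m$ and $\Sigma$ are Lipschitz on $I'$, and $u^\top\Sigma(t)u\ge c_0\|u\|^2$ for $u\perp\theta_0$.*

**(A4)** *The kernel $K$ is a symmetric probability density supported on $[-1,1]$, and $K'$ is Lipschitz on $\mathbb R$.*

**(A5)** *The set $V_n$ lies in a union of $J$ linear subspaces of dimension at most $s$, where $s\ge1$. With $D_n=\log J+s\log n$, one has $D_n^2\log n=o(nh)$ and $nh^5\log n\to0$.*

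**(A6)** *One has $c_0\le\sigma(X)\le1/c_0$. Either $\varepsilon$ is normal given $X$, or, for some $q\ge4$, $E(|\varepsilon|^q\mid X)\le1/c_0$, $D_n^7=o(nh)$ and $D_n^3=o(n^{1-2/q}h)$.*

**(A7)** $\sup_{t\in I,\,v\in V_n}|v^\top E(X\mid T=t)|=o\{(nh\log n)^{-1/2}\}$.

Assumption (A7) excludes the first-order bias that even a nonrandom wrong direction would cause. It holds if $E(X\mid T)=T\theta_0$, and it holds for errors of order $n^{-1/2}$. Assumptions (A2) and (A3) hold in each of the following cases.

**(B)** *The law of $(X,Y)$ is fixed, $X$ is supported on a closed ball of radius $\rho$ about the origin, its density and $\sigma$ are positive and $C^1$ on that ball, and $I\subset(-\rho,\rho)$.*

**(G)** *$X\sim N(0,I_d)$ with arbitrary $d$, and $\varepsilon$ is independent of $X$ and normal with a fixed positive variance.*

In case (B), the conditional moments are ratios of integrals over smoothly varying slices of the ball. In case (G), $E(X\mid X^\top\theta=t)=t\theta$ and $\Sigma(t)=I_d-\theta_0\theta_0^\top$.

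We call $V_n$ *star-shaped* if $xV_n\subset V_n$ for all $0\le x\le1$.

**Theorem 1.** *Assume (A1)–(A7). Suppose that either (i) $w(V_n)=O(h/\sqrt{\log n})$, or (ii) $V_n$ is star-shaped. Then, for every $z\in\mathbb R$,*
$$P\Big\{\max_{v\in V_n}M_n(\theta_v)\le z\Big\}-\exp\big(-2e^{-z}\mathcal W_n\big)\to0.$$
*In particular, $\mathcal C_n=(1-\alpha)^{\mathcal W_n}+o(1)$.*

**Theorem 2.** *Assume (A1)–(A7). If $w(V_n)=o(h/\sqrt{\log n})$, then*
$$\sup_{v\in V_n}|M_n(\theta_v)-M_n(\theta_0)|=o_p(1),$$
*and every estimator with error in $V_n$ gives limiting coverage $1-\alpha$. If $V_n$ is star-shaped, this width condition is also necessary for $\mathcal C_n\to1-\alpha$, and $\mathcal C_n\to0$ if and only if $w(V_n)\sqrt{\log n}/h\to\infty$.*

**Corollary 1.** *Let $d$ and the law of $(X,Y)$ be fixed. Assume (A1)–(A4) and the conditions on $h$ and the noise in (A5)–(A6), with $D_n=\log n$.*

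*(a) The band (2.1) has limiting coverage $1-\alpha$ for every $\sqrt n$-consistent estimator if and only if $nh^2/\log n\to\infty$. If this fails and $\eta>0$, any $\sqrt n$-consistent estimator can be modified, without knowledge of $g$ or $\theta_0$, into a $\sqrt n$-consistent estimator whose coverage has lower limit below $\eta$.*

*(b) If $E(X\mid T)=T\theta_0$, every estimator with $\|\hat\theta-\theta_0\|=o_p(h/\sqrt{\log n})$ gives limiting coverage $1-\alpha$. Here $o_p$ cannot be replaced by $O_p$.*

**Corollary 2.** *Assume (G), (A1), (A4) and $nh^5\log n\to0$, and fix $R>0$.*

*(a) Let $V_n$ be the ball of radius $R\sqrt{d/n}$ in $\theta_0^\perp$, with $d\to\infty$ and $d^2\log^3n=o(nh)$. If $\kappa d/\sqrt n\to\tau\in[0,\infty]$, then*
$$\mathcal C_n\to(1-\alpha)^{\exp(R\tau)}.$$

*(b) Let $\theta_0$ have at most $s\le d/2$ nonzero coordinates, with $s^2\log^2(dn)\log n=o(nh)$. Let $V_n$ consist of all $v\perp\theta_0$ with at most $s$ nonzero coordinates and $\|v\|\le R\{s\log(ed/s)/n\}^{1/2}$. Then $\mathcal C_n\to1-\alpha$ if and only if $s\log(ed/s)=o(h\sqrt{n/\log n})$.*

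**Remark 1.** Take $h=n^{-1/5}$ and ignore logarithmic factors. Corollary 1(b) then lowers the accuracy required of $\hat\theta$ from $n^{-1/2}$ to $n^{-1/5}$, and the critical dimension in Corollary 2(a) is $n^{3/10}$. A singleton error set has $\mathcal W_n=1$. So under (G), a nonrandom direction with error $\sqrt{d/n}$ is harmless up to $d=n^{3/5}$. The loss between these two exponents comes from choosing the direction with the same data. These are worst-case statements, and they do not imply that a particular estimator, such as least squares, fails.

## 3. Decomposition

In this section, and in the Appendix up to Section A.3, we assume (A1)–(A7) and condition (i) of Theorem 1. Write $V=V_n$ and $V_0=V\cup\{0\}$. By (A5), $a_n\asymp\sqrt{\log n}$, so $\kappa\,w(V)=O(1)$.

For $t\in I$ and $v\in V_0$, put $x_i=(X_i^\top\theta_v-t)/h$ and
$$k_{t,v}=\big(\sigma(X_i)K(x_i)\big)_{i=1}^n,\qquad \phi_{t,v}=\frac{k_{t,v}}{\|k_{t,v}\|},\qquad Z(t,v)=\phi_{t,v}^\top e,$$
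where $e_i=\varepsilon_i/\sigma(X_i)$. Proposition 1 reduces the estimation error to the field $Z$. Proposition 2 describes the geometry of the unit vectors $\phi_{t,v}$, and Proposition 3 gives the law of the maximum.

**Proposition 1.** *Uniformly in $t\in I$ and $v\in V_0$,*
$$\sqrt{nh}\,\{\hat g_{\theta_v}(t)-g(t)\}/\gamma(t)=\{1+o_p(a_n^{-2})\}Z(t,v)+o_p(a_n^{-1}).$$

**Proposition 2.** *Fix $L>0$. There are $\eta_n\to0$ and events of probability tending to one, depending only on the design, on which the following hold. The constants $c,C>0$ do not depend on $L$.*

*(a) The $i$th coordinate of $\phi_{t,v}$ lies in $[0,C(nh)^{-1/2}]$ and vanishes unless $|T_i-t|\le Ch$.*

*(b) For $t_0\in I$, define*
$$\Psi(t,v)=\kappa\big(t-t_0-m(t_0)^\top v,\ \Sigma(t_0)^{1/2}v\big).$$
*For all $t,t'\in I\cap[t_0,t_0+L/\kappa]$ and $v,v'\in V_0$, the distance $a_n\|\phi_{t,v}-\phi_{t',v'}\|$ lies between $1-\eta_n$ and $1+\eta_n$ times $\|\Psi(t,v)-\Psi(t',v')\|$.*

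*(c) For all $t,t'\in I$,*
$$a_n^2\|\phi_{t,0}-\phi_{t',0}\|^2\ge c\min(\kappa^2|t-t'|^2,a_n^2)-\eta_n.$$

**Proposition 3.** *For every $z\in\mathbb R$,*
$$P\Big\{\sup_{t\in I,\,v\in V}|Z(t,v)|\le b_n+z/a_n\Big\}-\exp(-2e^{-z}\mathcal W_n)\to0.$$

**Remark 2.** The relative error in Proposition 2(b) is essential. In high dimension, a set of vanishing diameter can have a Wills functional far from 1, so an additive approximation of distances would not suffice.

## 4. Implementation

Under condition (i) of Theorem 1, $\mathcal W_n$ is bounded. The band
$$\hat g_{\hat\theta}(t)\pm\gamma(t)(nh)^{-1/2}\Big(b_n+\frac{z_\alpha+\log\mathcal W_n}{a_n}\Big)\tag{4.1}$$
then has worst-case coverage tending to $1-\alpha$. This fails if any fixed positive amount is subtracted from $\log\mathcal W_n$. Equivalently, a nominal $p$-value $p$ should be replaced by $1-(1-p)^{\mathcal W_n}$.

The function $\gamma$ may be replaced by any estimator with uniform relative error $o_p(1/\log n)$. The number $\mathcal W_n$ may be replaced by any consistent approximation.

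For a given set, $\mathcal W$ can be computed by Monte Carlo from its definition. Under (G), a ball of radius $r$ gives the closed form
$$\mathcal W_n=\sum_{j=0}^{d-1}\binom{d-1}{j}\frac{\omega_{d-1}}{\omega_{d-1-j}}\Big(\frac{\kappa r}{\sqrt{2\pi}}\Big)^j,$$
where $\omega_j$ is the volume of the unit ball in $\mathbb R^j$. The table evaluates this formula at $\kappa r=1$.

| $d$ | 2 | 3 | 4 |
|---|---|---|---|
| $\mathcal W_n$ | 1.80 | 2.75 | 3.86 |
| Limiting worst-case coverage of the 95% band | 0.912 | 0.868 | 0.820 |

## Appendix

Positive constants $c,C$ may change from line to line. Let $\bar\Phi$ be the standard normal tail function, and put
$$r(A)=\sup_{a\in A}\|a\|,\qquad w_+(A)=E\sup_{a\in A}a^\top N.$$
Then $r(A)\le2w(A)$, and $w(A)\le2w_+(A)$ if $0\in A$. If $\zeta=\sup_{a\in A}|a^\top\Pi N|$ for an orthogonal projection $\Pi$, Gaussian concentration gives
$$Ee^{x\zeta}\le\exp\{xw(A)+x^2r(A)^2/2\},\qquad x\ge0.\tag{A.1}$$

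We first give three lemmas. Lemma 1(b) is due to Mourtada [15], and its short proof is included for completeness.

**Lemma 1.** *Let $A$ and $A'$ be nonempty bounded subsets of Euclidean spaces.*

*(a) $\mathcal W([0,L]\times A)=(1+L/\sqrt{2\pi})\,\mathcal W(A)$.*

*(b) If $A'$ is the image of $A$ under a 1-Lipschitz map, then $1\le\mathcal W(A')\le\mathcal W(A)$. In particular, $\mathcal W$ is translation invariant.*

*(c) Suppose that $w(A)\le C_0$ and that a bijection $A\to A'$ multiplies all distances by factors in $[1-\eta,1+\eta]$, with $\eta\le1/2$. Then $|\mathcal W(A')-\mathcal W(A)|\le C\eta$, where $C$ depends only on $C_0$.*

*(d) $|\log\mathcal W(A)-w_+(A)|\le r(A)^2/2$. If $A$ is star-shaped, then $\mathcal W(A)\ge1+\frac14\min\{w(A),\sqrt{w(A)}\}$.*

*Proof.* Part (a) follows from the identity
$$\mathcal W(A)=(2\pi)^{-p/2}\int_{\mathbb R^p}e^{-\operatorname{dist}(x,A)^2/2}dx,\qquad A\subset\mathbb R^p.$$

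For (b), monotone convergence reduces the claim to finite sets $\{a_j\}$ and $\{a_j'\}$. For $\beta>1$, let $G(x)=(\sum_je^{\beta x_j})^{1/\beta}$ and $p_j=e^{\beta x_j}/\sum_le^{\beta x_l}$. Evaluate these at
$$x_j=\sqrt y\,a_j^\top N+\sqrt{1-y}\,a_j'^\top N'-\tfrac12\{y\|a_j\|^2+(1-y)\|a_j'\|^2\},$$
where $N'$ is independent of $N$. Gaussian integration by parts gives
$$\frac{d}{dy}EG=\frac{\beta-1}{4}E\Big[G\sum_{j,l}p_jp_l\big(\|a_j-a_l\|^2-\|a_j'-a_l'\|^2\big)\Big]\ge0.$$
Let $\beta\to\infty$. The lower bound 1 is the value of $\mathcal W$ on a singleton.

For (c), part (b) places $\mathcal W(A')$ between $\mathcal W((1-\eta)A)$ and $\mathcal W((1+\eta)A)$. On $0\le x\le2$, the function $\sup_a(xa^\top N-x^2\|a\|^2/2)$ is at most $2\zeta$ and has Lipschitz constant at most $\zeta+2r(A)^2$, where $\zeta=\sup_a|a^\top N|$. Now use (A.1).

The first claim in (d) follows from Jensen's inequality and Gaussian concentration. Suppose that $A$ is star-shaped. If $r(A)^2\le w_+(A)$, the first claim gives $\mathcal W(A)\ge e^{w(A)/4}$. Otherwise, the segments in $A$ and part (a) give $\mathcal W(A)\ge1+r(A)/\sqrt{2\pi}\ge1+\sqrt{w(A)}/4$. □

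The next lemma is a dimension-free form of the local estimates in the double sum method.

**Lemma 2.** *Let $F\ni\phi_0$ and $F'\ni\phi_0'$ be sets of unit vectors with nonnegative coordinates. Suppose that $\lambda(F-\phi_0)$ and $\lambda(F'-\phi_0')$ have Gaussian width at most $C_0$, and put $\Delta=\lambda\|\phi_0-\phi_0'\|$. As $\lambda\to\infty$, uniformly over all such sets in all dimensions,*
$$P\Big(\sup_F|\phi^\top N|>\lambda\Big)=2\bar\Phi(\lambda)\{\mathcal W(\lambda F)+o(1)\},\tag{A.2}$$
$$P\Big(\sup_F|\phi^\top N|>\lambda,\ \sup_{F'}|\phi^\top N|>\lambda\Big)\le C\bar\Phi(\lambda)e^{-\Delta^2/32}.\tag{A.3}$$

*Proof.* The normal hazard rate at $x$ lies between $x$ and $x_++1$. Hence
$$\bar\Phi\{\lambda+(x-y)/\lambda\}\le\bar\Phi(\lambda)e^{-x+3y}\qquad(\lambda\ge1,\ 0\le x\le\lambda^2,\ y\ge0).\tag{A.4}$$

Two exceedances with opposite signs force $\sup_{\phi,\phi'}|(\phi-\phi')^\top N|>2\lambda$. Since $\|\phi-\phi'\|^2\le2$, Gaussian concentration bounds the probability of this event by $Ce^{-\lambda^2}$. As $\Delta^2\le2\lambda^2$, this is negligible in both claims. By symmetry, it remains to treat positive exceedances.

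Write $N=\xi\phi_0+N^\perp$, where $\xi$ and $N^\perp$ are independent. For $a=\lambda(\phi-\phi_0)$, let
$$\rho_a=\phi^\top\phi_0=1-\|a\|^2/(2\lambda^2).$$
Then $\sup_F\phi^\top N>\lambda$ exactly when $\xi>\lambda-M/\lambda$, where
$$M=\sup_a\big(a^\top N^\perp-\|a\|^2/2\big)/\rho_a\ge0.$$
The probability of this event is $E\bar\Phi(\lambda-M/\lambda)$.

Since $a^\top N=a^\top N^\perp-\xi\|a\|^2/(2\lambda)$, the variable $M$ differs from $\sup_a(a^\top N-\|a\|^2/2)$ by $o_p(1)$, uniformly in $F$. Both variables have uniformly bounded exponential moments by (A.1). Moreover, $\bar\Phi(\lambda-y/\lambda)/\bar\Phi(\lambda)\to e^y$ locally uniformly, and (A.4) gives domination. This proves (A.2).

For $\Delta\le8C_0$, (A.3) follows from (A.2). Otherwise, let $\psi=(\phi_0+\phi_0')/\|\phi_0+\phi_0'\|$ and write $N=\xi\psi+N^\perp$. For $\phi\in F$, $\phi'\in F'$ and large $\lambda$, the number $\rho=\psi^\top(\phi+\phi')/2$ satisfies
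$$\tfrac12\le\rho\le1-\|\phi-\phi'\|^2/8\le1-\Delta^2/(32\lambda^2).$$
Also $(\phi+\phi')^\top N^\perp/2\le\zeta/\lambda$ for a variable $\zeta\ge0$ that is independent of $\xi$ and has bounded exponential moments. Two positive exceedances therefore force
$$\xi>\lambda+(\Delta^2/32-2\zeta)/\lambda.$$
Apply (A.4). □

**Lemma 3.** *Condition on the design. Consider at most $e^{CD_n}$ vectors $\psi\in\mathbb R^n$ with norms in $[1/C,C]$ and coordinates bounded by $C(nh)^{-1/2}$. The Kolmogorov distance between $\max_\psi|\psi^\top e|$ and $\max_\psi|\psi^\top N|$ tends to zero, uniformly over such collections.*

*Proof.* Only non-normal noise needs an argument. We use Proposition 2.1 of [5]. It concerns independent centered vectors $\xi_i\in\mathbb R^p$ satisfying
$$n^{-1}\sum_iE\xi_{ij}^2\ge c,\qquad n^{-1}\sum_iE|\xi_{ij}|^{2+k}\le H^k\ \ (k=1,2),\qquad E\max_j|\xi_{ij}/H|^q\le2,$$
with $H\ge1$. It bounds the error of the normal approximation to $n^{-1/2}\sum_i\xi_i$ over rectangles by
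$$C\{H^2\log^7(pn)/n\}^{1/6}+C\{H^2\log^3(pn)/n^{1-2/q}\}^{1/3}.$$
Take $\xi_{i\psi}=\sqrt n\,\psi_ie_i$ and let $H$ be a large multiple of $h^{-1/2}$. The bound tends to zero by (A6). □

### A.1. Proof of Proposition 1

Put $\epsilon_n=h+\{D_n/(nh)\}^{1/2}$. Since $D_n\ge\log n$, Assumption (A5) gives
$$a_n^2\epsilon_n\to0,\qquad a_nh\sqrt{D_n}\to0,\qquad a_n\sqrt{nh}\,\epsilon_n^2\to0.\tag{A.5}$$

Let $\mathcal V_1,\dots,\mathcal V_J$ be the subspaces in (A5), and let $\mathcal U=\bigcup_{j,l}(\mathcal V_j+\mathcal V_l+\mathbb R\theta_0)$. With probability tending to one,
$$\max_i|u^\top X_i|\le C\sqrt{D_n}\,\|u\|\quad(u\in\mathcal U),\qquad \max_i\sup_{v\in V}|X_i^\top(\theta_v-\theta_0)|\le Ch.\tag{A.6}$$
The first bound follows from a union bound over $1/2$-nets. For the second, Talagrand's comparison inequality [20, Section 8.6] gives
$$\sup_{v\in V}|v^\top X|\le C\{w(V)+x\,r(V)\}$$
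with probability at least $1-2e^{-x^2}$. Take $x^2=2\log n$, and use $\|\theta_v-\theta_0-v\|\le\|v\|^2$ and $\max_i|T_i|=O_p(\sqrt{\log n})$.

Each sum below is indexed by boundedly many real parameters and vectors from the subspaces forming $\mathcal U$, all in bounded ranges. On (A.6), the sum and its mean are Lipschitz in these indices within each choice of subspaces, with constants polynomial in $n$. It therefore suffices to control them on a net of $e^{O(D_n)}$ points. Bernstein's inequality then gives, uniformly in the indices,
$$\sum_i(\xi_i-E\xi_i)=O_p\big(\sqrt{nhD_n}+HD_n\big)\quad\text{if}\quad E|\xi_i|^k\le k!\,C^khH^{k-2}\ \ (k\ge2).\tag{A.7}$$
We take $H=1$ unless stated otherwise. The same nets approximate normalized weight vectors to within $1/n$. Since $\|e\|=O_p(\sqrt n)$, Lemma 3 applies to the corresponding suprema up to a perturbation of order $O_p(n^{-1/2})$.

Define
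$$S_j=\frac1{nh}\sum_iK(x_i)x_i^j,\qquad U_j=\frac1{nh}\sum_iK(x_i)x_i^j\varepsilon_i,$$
$$B_j=\frac1{nh}\sum_iK(x_i)x_i^j\{g(T_i)-g(t)\}.$$
By (A2) and (A.7), uniformly in $t$ and $v$,
$$S_j=f_{\theta_0}(t)\int x^jK(x)\,dx+O_p(\epsilon_n),\qquad \frac{\|k_{t,v}\|^2}{nh}=\|K\|_2^2\sigma_{\theta_0}^2(t)f_{\theta_0}(t)+O_p(\epsilon_n).\tag{A.8}$$
Consequently,
$$\sqrt{nh}\,U_0/\{S_0\gamma(t)\}=\{1+O_p(\epsilon_n)\}Z(t,v).$$

Let $\delta=\theta_v-\theta_0$, so that $\|\delta\|=O(h/a_n)$. Taylor's formula gives
$$g(T_i)-g(t)=g'(t)(hx_i-X_i^\top\delta)+O\{h^2x_i^2+(X_i^\top\delta)^2\}.$$
Condition on $X_i^\top\theta_v$, and use (A2) and the symmetry of $K$. This yields
$$EB_0=-g'(t)f_{\theta_0}(t)\,v^\top E(X\mid T=t)+O(h^2),\qquad EB_1=O(h).$$
Apply (A.7) to the summands divided by $h$ to get $B_j-EB_j=O_p\{h\sqrt{D_n/(nh)}\}$. By (A7) and (A.5), $a_n\sqrt{nh}\,B_0=o_p(1)$. The Nadaraya–Watson error equals $(B_0+U_0)/S_0$, so the claim holds for that estimator.

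The local linear estimator differs from it by
$$-\frac{S_1}{S_0}\cdot\frac{S_0(B_1+U_1)-S_1(B_0+U_0)}{S_0S_2-S_1^2}.$$
By (A.7), the weight vectors of $\sqrt{nh}\,U_0$ and $\sqrt{nh}\,U_1$ have norms bounded above and away from zero. Lemma 3 and a Gaussian union bound give $U_0,U_1=O_p(\epsilon_n)$ uniformly. Since $S_1=O_p(\epsilon_n)$, the difference is $O_p(\epsilon_n^2)$. This is negligible by (A.5). □

### A.2. Proof of Proposition 2

Part (a) follows from (A.6) and (A.8).

For (b), put $x_i^0=(T_i-t_0)/h$ and $\sigma_i=\sigma(X_i)$. By (a), only observations in a window $|x_i^0|\le C$ contribute. For an affine function $\ell(x)=u^\top x-\tau$ with $u\in\mathcal U$, write $|\ell|^2=\|u\|^2+\tau^2$. Put
$$Q(\ell)=\{u^\top m(t_0)-\tau\}^2+u^\top\Sigma(t_0)u.$$

Uniformly in $t_0$ and $\ell$, we have
$$\frac1{nh}\sum_i\sigma_i^2K'(x_i^0)^2\ell(X_i)^2=\|K'\|_2^2\sigma_{\theta_0}^2(t_0)f_{\theta_0}(t_0)Q(\ell)+o_p(|\ell|^2),\tag{A.9}$$
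$$\frac1{nh}\sum_i\sigma_i^2K(x_i^0)K'(x_i^0)\ell(X_i)=o_p(|\ell|),\tag{A.10}$$
$$\frac1{nh}\sum_{|x_i^0|\le C}\ell(X_i)^4=O_p(|\ell|^4).\tag{A.11}$$
To see this, normalize to $|\ell|=1$. The first two statements follow from (A.7), (A3) and $\int KK'=0$. For the third, bound the indicator of the window by a Lipschitz cutoff. On (A.6), $\ell^4$ equals $\min(\ell^4,CD_n^2)$, which is at most $C'D_n\ell^2$. Thus (A.7) applies with $H=D_n$, and its bound is $o_p(nh)$.

Now let $k=k_{t,v}$, $k'=k_{t',v'}$ and $k^0=k_{t_0,0}$. Write the kernel arguments of $k$ and $k'$ as $x_i^0+y_i$ and $x_i^0+y_i'$. Each of $y_i$ and $y_i'$ is an affine function of $X_i$ with coefficient norm $O(1/a_n)$. Their difference is $\ell(X_i)/h$, with $u=\theta_v-\theta_{v'}$ and $\tau=t-t'$.

Since $K'$ is Lipschitz,
$$k_i-k_i'=\sigma_i\frac{\ell(X_i)}h\{K'(x_i^0)+O(|y_i|+|y_i'|)\}.$$
Let $p_i=\sigma_iK'(x_i^0)\ell(X_i)/h$. The Cauchy–Schwarz inequality and (A.11) give
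$$\|k-k'-p\|=O_p\big\{\sqrt{nh}\,|\ell|/(ha_n)\big\}.\tag{A.12}$$
By (A.9) and (A.12), also $\|k+k'-2k^0\|=O_p(\sqrt{nh}/a_n)$.

Insert these bounds and (A.10) in $\|k\|^2-\|k'\|^2=(k+k')^\top(k-k')$. With (A.8), this gives
$$\|k\|-\|k'\|=o_p(\sqrt{nh}\,|\ell|/h).$$
Next use the identity
$$\|k-k'\|^2=(\|k\|-\|k'\|)^2+\|k\|\,\|k'\|\,\|\phi_{t,v}-\phi_{t',v'}\|^2.$$
Together with (A.8), (A.9) and (A.12), it yields
$$a_n^2\|\phi_{t,v}-\phi_{t',v'}\|^2=\kappa^2\{Q(\ell)+o_p(|\ell|^2)\}.$$

Finally, $u=v-v'+O\{r(V)\|v-v'\|\}\theta_0$. By (A3) and the boundedness of $m$ and $\Sigma$,
$$\kappa^2Q(\ell)=\{1+o(1)\}\|\Psi(t,v)-\Psi(t',v')\|^2\asymp\kappa^2|\ell|^2.$$
This proves (b).

For (c), (A.7) and (A.8) give, uniformly in $t,t'$,
$$\|\phi_{t,0}-\phi_{t',0}\|^2=\|K\{\cdot+(t-t')/h\}-K\|_2^2/\|K\|_2^2+O_p(\epsilon_n).$$
We have $\|K(\cdot+x)-K\|_2^2\ge c\min(x^2,1)$, and $a_n^2\epsilon_n\to0$ by (A.5). □

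### A.3. Proof of Proposition 3

By (A3) and the Sudakov–Fernique inequality, $w(\Sigma(t)^{1/2}V)\asymp w(V)$. Lemma 1 then shows that
$$W(t)=\mathcal W(\kappa\Sigma(t)^{1/2}V)$$
is bounded and Lipschitz in $t$, uniformly in $n$. The proposed approximation is therefore equicontinuous in $z$. By Lemma 3 and the discretization in Section A.1, we may assume that $e=N$.

Put $\lambda=b_n+z/a_n$. Then $\lambda/a_n\to1$ and
$$2\bar\Phi(\lambda)\,\kappa|I|/\sqrt{2\pi}\to2e^{-z}.\tag{A.13}$$
Fix a large integer $L$, and condition on a design for which Proposition 2 holds.

Cut $I$ into cells of length $1/\kappa$, the last possibly shorter. Let $\mathcal E_j$ be the event that $|Z(t,v)|>\lambda$ for some $t$ in cell $j$ and some $v\in V_0$. By Proposition 2(b) and the Sudakov–Fernique inequality, the vectors $\phi_{t,v}$ of a cell satisfy the width condition of Lemma 2. The base point is $\phi_{t_j,0}$, where $t_j$ is the left endpoint. Proposition 2(c) then gives
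$$P(\mathcal E_j)\le C/\kappa,\qquad P(\mathcal E_j\cap\mathcal E_l)\le C\kappa^{-1}\exp\{-c\min(|j-l|^2,a_n^2)\}.\tag{A.14}$$

Group the cells into blocks of $L$ cells, separated by gaps of $\lceil\sqrt L\rceil$ cells. By (A.14), the probability of an exceedance outside the complete blocks is $O(L^{-1/2})+o(1)$.

Consider a block with left endpoint $t_0$, and put $A=\kappa\Sigma(t_0)^{1/2}V$. We have $\kappa|m(t_0)^\top v|\le C$ on $V$. Hence the image of the block times $V$ under $\Psi$ contains $[C,L-C]\times A$ and is contained in $[-C,L+C]\times A$.

Proposition 2(b), Lemma 1(a), (c) and (A.2) now show that the probability of an exceedance in this block, with $v\in V$, is
$$2\bar\Phi(\lambda)\Big[\frac{L+O(1)}{\sqrt{2\pi}}\,W(t_0)+o(1)\Big].$$
Here $O(1)$ is uniform in $L$, and $o(1)$ is uniform over blocks for fixed $L$. By (A.13) and a Riemann sum, these probabilities add up to
$$\Lambda=2e^{-z}\mathcal W_n+O(L^{-1/2})+o(1).$$

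Call two blocks neighbors if they are within $Ca_n$ cells of each other. By Proposition 2(a), for large $C$ each block event is independent of the collection of all its non-neighbors.

The Chen–Stein bound [2, Theorem 1] states that the probability of no block event differs from $e^{-\Lambda}$ by at most $\beta_1+\beta_2$. Here $\beta_1$ sums the products of probabilities over neighboring pairs, including the diagonal. The term $\beta_2$ sums the joint probabilities over distinct neighbors. By (A.14),
$$\beta_1=O(La_n/\kappa)\to0,$$
$$\beta_2\le C\sum_{\sqrt L\le j\le Ca_n+2L}e^{-c\min(j^2,a_n^2)}\le Ce^{-cL}+o(1).$$
All bounds are uniform over the designs considered. Let $n\to\infty$ and then $L\to\infty$. □

### A.4. Proofs of the theorems and corollaries

*Proof of Theorem 1.* Under (i), combine Propositions 1 and 3, using equicontinuity in $z$.

For (ii), put $y_n=\kappa w(V_n)$. Lemma 1(d) and (A3) give
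$$1+c\min(y_n,\sqrt{y_n})\le\mathcal W_n\le\exp\{C(y_n+y_n^2)\}.\tag{A.15}$$
The upper bound does not need the set to be star-shaped.

By passing to subsequences, it remains to treat $y_n\to\infty$. In that case $\mathcal W_n\to\infty$. For fixed $y\ge1$, apply case (i) to the subset $(y/y_n)V_n$ of $V_n$. The probability in the theorem then has upper limit at most $\exp(-2e^{-z}c\sqrt y)$. Let $y\to\infty$. □

*Proof of Theorem 2.* The assertions about star-shaped sets follow from Theorem 1 and (A.15).

Suppose that $\kappa w(V)\to0$. We may assume that $0\in V$. By Theorem 1, the ordered variables $\max_vM_n(\theta_v)\ge M_n(\theta_0)$ have the same continuous limit law. Their difference is therefore $o_p(1)$. It remains to bound $\min_vM_n(\theta_v)$ from below.

Fix $z$, $\delta>0$ and $0<\eta\le1/2$, and let $\lambda=b_n+z/a_n$. Use cells of length $\eta/\kappa$ with left endpoints $t_j$. Let $O_j$ be the supremum of $|Z(t,v)-Z(t_j,0)|$ over $t$ in cell $j$ and $v\in V$. We claim that
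$$\limsup_nP\Big[\max_j\{|Z(t_j,0)|+O_j/\eta\}>\lambda+\frac{\delta}{\eta\lambda}\Big]\le C\eta^{-1}e^{-\delta/\eta},\tag{A.16}$$
where $C$ does not depend on $\eta$.

The maximum in (A.16) is the supremum of $|\psi^\top e|$ over the vectors
$$\psi=\phi_{t_j,0}\pm(\phi_{t,v}-\phi_{t_j,0})/\eta.$$
Their norms tend to one, so Lemma 3 allows us to take $e=N$. By Proposition 2(b), for large $n$ the set of vectors $\lambda(\phi_{t,v}-\phi_{t_j,0})/\eta$ of one cell has width at most $C$.

Write $N=\xi\phi_{t_j,0}+N^\perp$. Then
$$O_j/\eta\le\zeta/\lambda+C|\xi|/\lambda^2,$$
where $\zeta$ is independent of $\xi$ and has bounded exponential moments. For large $n$, the event for cell $j$ thus implies $|\xi|>\lambda+(\delta/\eta-\zeta-C)/\lambda$. By (A.4), its probability is at most $C\bar\Phi(\lambda)e^{-\delta/\eta}$. Summing over the cells and using (A.13) proves (A.16).

Suppose that the event in (A.16) does not occur, and that $\sup_t|Z(t,0)|>\lambda$ is attained at a point $t^*$ of cell $j$. Then $|Z(t_j,0)|\ge\lambda-O_j$, which forces $O_j\le2\delta/\lambda$. Hence, for all $v\in V$,
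$$|Z(t^*,v)|\ge|Z(t^*,0)|-4\delta/\lambda.$$
Let $\eta\to0$ and then $z\to-\infty$. Since $\delta$ is arbitrary, Proposition 1 completes the proof. □

*Proof of Corollary 1.* In fixed dimension, a ball of radius $r$ has width of order $r$. Assumption (A7) holds for $r=R/\sqrt n$ because $h\log n\to0$. It holds for every radius if $E(X\mid T)=T\theta_0$. Theorem 2, applied to balls, gives the equivalence in (a) and both assertions of (b).

For the modification in (a), pass to a subsequence on which $nh^2/\log n$ is bounded. Let $\check\theta$ be $\sqrt n$-consistent, and let $\check g$ be the plug-in estimator with direction $\check\theta$ and bandwidth $n^{-1/4}$. Theorem 1 at that bandwidth gives
$$\sup_I|\check g-g|=O_p(n^{-3/8}\sqrt{\log n})=o_p\{(nh\log n)^{-1/2}\}.$$
Replacing $g$ by $\check g$ therefore changes $M_n$ by $o_p(1)$, uniformly in $\theta$.

Let $\hat\theta$ maximize the resulting statistic over unit vectors within distance $3R/\sqrt n$ of $\check\theta$. This estimator is $\sqrt n$-consistent. When $\|\check\theta-\theta_0\|\le R/\sqrt n$, the search covers every $\theta_v$ with $\|v\|\le R/\sqrt n$. By Theorem 1 and (A.15), the limiting coverage along the subsequence is arbitrarily small when $R$ is large. □

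*Proof of Corollary 2.* Under (G), $\mathcal W_n=\mathcal W(\kappa V_n)$ and (A7) holds.

In (a), take $J=1$ and $s=d-1$ in (A5). If $\tau<\infty$, then $r(\kappa V_n)\to0$ and $w_+(\kappa V_n)\to R\tau$. Lemma 1(d) gives $\mathcal W_n\to e^{R\tau}$, and Theorem 1 applies. If $\tau=\infty$, use Theorem 2.

In (b), take $J=\binom ds$. The $s$-sparse unit vectors in $\mathbb R^d$ have width of order $\{s\log(ed/s)\}^{1/2}$ [20, Section 10.3]. The order is unchanged if only coordinates outside the support of $\theta_0$ are used. Hence $w(V_n)\asymp s\log(ed/s)/\sqrt n$, and Theorem 2 applies. □
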